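# A 3/2-moment law for the detectability limit of the node2vec matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph embedding node2vec implicitly factorizes the element-wise logarithm of a matrix of random-walk co-occurrences. For long windows, its detectability limit has been derived by linearizing this logarithm, which reduces the method to the spectral embedding of the normalized Laplacian. Here, we keep the logarithm and find the limit exactly. We consider a two-community configuration model on $n$ nodes with bounded degrees, all at least three, windows of length $n^\alpha$ with $1/3<\alpha<1$, and embedding dimensions between a power of $\log n$ and $n^{1/5}$. We prove that the leading eigenvectors of the node2vec matrix are linearly correlated with the communities if and only if the mixing parameter is below $1-1/\Lambda$. The constant $\Lambda$ is determined by the hitting probabilities of a random walk on a tree, and equals $\langle k^{3/2}\rangle/\langle k\rangle$ up to a relative error of at most $1/(k_{\min}-1)$. Unless all degrees are equal, the node2vec matrix strictly outperforms the normalized Laplacian and falls strictly short of the Kesten–Stigum bound.

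## 1 Introduction

Graph embeddings turn the nodes of a network into vectors, and a basic test of an embedding is whether it retains the network's communities. For node2vec [2], this test can be posed as a spectral problem, because its objective without a rank constraint is optimized by a known matrix [3, 4]. For unbiased walks and window length $T$, this matrix is, up to an additive constant,

$$R_{ij}=\log\left[\frac{2m}{T}\sum_{t=1}^{T}\frac{(P^t)_{ij}}{k_j}\right].\tag{1}$$

Here $m$ is the number of edges, $k_j$ is the degree of node $j$, and $P=D^{-1}A$ is the transition matrix built from the adjacency matrix $A$ and the degree matrix $D$.

Kojaku, Radicchi, Ahn and Fortunato [1] expanded the logarithm to first order for large $T$. They thereby linked $R$ to the normalized Laplacian and obtained the detectability limit $1-1/\sqrt{\langle k\rangle}$ for planted partitions with large average degree. Their simulations showed that node2vec tolerates sparsity much better than the Laplacian does, and they left the reason open. Chanpuriya and Musco [5] wrote the long-window matrix as an element-wise function of the Laplacian pseudoinverse, and found empirically that the nonlinearity is essential.

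The rigorous recovery guarantees for node2vec that we know of require a diverging average degree [6–8]. At bounded degree, the Kesten–Stigum bound is reached by matrices designed for the purpose. Examples are path counts [9], the non-backtracking matrix [10, 13], graph powers [11] and the Bethe Hessian [12].

In a sparse network, the argument of the logarithm in Eq. (1) is of order $n/T$ for adjacent nodes. The expansion therefore cannot be trusted until the window is as long as the network is large. What is the detectability limit when the window is long, but not that long?

Here, we answer this question for a two-community model with bounded degrees of at least three and windows $T=n^\alpha$, $1/3<\alpha<1$. The limit is neither that of the Laplacian nor the Kesten–Stigum bound. It is governed by the $3/2$-th moment of the degree distribution, whereas those two benchmarks involve the first and the second moment.

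## 2 Results

### 2.1 Planted configuration model

As in the LFR benchmark [21], we prescribe the internal and external degree of each node. Fix a degree distribution $(p_k)$ with smallest degree $k_{\min}\ge3$ and largest degree $\Delta<\infty$. Fix also a mixing parameter $\mu\in(0,1)$, and put $\theta=1-\mu$. We take $\mu$ and the $p_k$ to be rational.

A node has a community label $\sigma=\pm1$ and $k$ numbered half-edges. Each half-edge is internal ($\epsilon_a=1$) or external ($\epsilon_a=-1$). The number of nodes of *type* $(\sigma,k,\epsilon_1,\dots,\epsilon_k)$ is

$$\frac n2\,p_k\prod_{a=1}^k\frac{1+\theta\epsilon_a}{2}.$$

The size $n$ runs through the multiples of an integer $n_0$ that makes all these numbers even integers.

Internal half-edges are matched uniformly at random within each community, and external half-edges are matched uniformly between the two communities. Loops and multiple edges are kept. A fraction $\mu/2$ of the edges is external, in agreement with the parametrization of [1].

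Around a typical node the network looks like a random tree $\mathbb T$. Its root $o$ has degree $k$ with probability $p_k$. Every other node independently has $k-1$ children with probability $kp_k/\langle k\rangle$. Given the tree, the products $\sigma_u\sigma_v$ along the edges are independent with mean $\theta$.

The mean offspring number and the Kesten–Stigum bound are

$$\kappa=\frac{\langle k(k-1)\rangle}{\langle k\rangle},\qquad \mu^*_{\rm KS}=1-\frac1{\sqrt\kappa}.$$

For the degree-corrected block model with independent edges, this bound is the information-theoretic limit [13]. We use it as a benchmark.

### 2.2 Detectability of communities in an embedding

The $C$-dimensional embedding consists of the eigenvectors of $R$ for the $C$ eigenvalues of largest modulus. Let $\Pi_C$ be the orthogonal projection onto their span, and let $\sigma$ be the vector of labels. We define the *overlap*

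$$Q_C=\|\Pi_C\sigma\|^2/n .$$

This is the largest squared correlation between the labels and a linear function of the embedding coordinates. Like the Voronoi clustering of [1], it assesses the embedding separately from the clustering step.

Some hyperplane always classifies a fraction at least $\frac12+Q_C/16$ of the nodes correctly. Indeed, thresholding $\Pi_C\sigma$ at $t$ has accuracy $\frac12+a(t)$, where $\int a(t)\,dt=Q_C$ and $a(t)\le Q_C/t^2$.

### 2.3 Detectability limit of node2vec

Let $F(u,v)$ be the probability that a simple random walk on a tree, started at $u$, ever visits $v$. Writing $|u|$ for the depth of $u$ in $\mathbb T$, define

$$z_r=\mathbb E\sum_{|u|=r}\sqrt{F(o,u)},\qquad \Lambda=\lim_{r\to\infty}z_r^{1/r},\qquad \mu^*_{\rm n2v}=1-\frac1\Lambda .\tag{2}$$

**Theorem 1.** *In the model of Section 2.1, let $T=\lfloor n^\alpha\rfloor$ with $1/3<\alpha<1$. There is a constant $b$ such that the following holds whenever $(\log n)^b\le C\le n^{1/5}$.*

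*(a) If $\mu<\mu^*_{\rm n2v}$, then for every $\eta>0$ there is $c>0$ such that $\mathbb P(Q_C\ge c)\ge1-\eta$ for all large $n$. If $\alpha\ge1/2$, then $c$ can be chosen independently of $\eta$.*

*(b) If $\mu\ge\mu^*_{\rm n2v}$, then $Q_C\to0$ in probability.*

We outline the mechanism here and give the proofs in Methods. Put $M\approx2m/T$. Up to a constant, $R_{ij}$ behaves like $\log(1+MF(i,j))$, so the logarithm effectively links $i$ to every $j$ with $F(i,j)\ge1/M$. This resembles graph powering [11], with the graph distance replaced by the Green metric $-\log F$ [18].

A ball of this metric holds about $M$ nodes *whatever the local degrees are*. It reaches far along thin branches and stops early at hubs. The noise therefore has size about $\sqrt M$ everywhere in the network. The signal is the sum of $\theta^{|u|}$ over the ball, and it exceeds the noise precisely when $\theta\Lambda>1$.

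### 2.4 Degree heterogeneity

**Theorem 2.** *For every degree distribution as in Section 2.1,*

$$\frac{\langle (k-1)\sqrt k\rangle}{\langle k\rangle}\le\Lambda\le\sqrt{\frac{k_{\min}-1}{k_{\min}-2}}\;\frac{\langle (k-1)\sqrt k\rangle}{\langle k\rangle}.$$

*In particular, $\Lambda=(1+\varepsilon)\langle k^{3/2}\rangle/\langle k\rangle$ with $|\varepsilon|\le1/(k_{\min}-1)$. If all degrees are equal, then $\Lambda=\sqrt\kappa$. Otherwise*

$$\sqrt{k_{\min}-1}<\Lambda<\sqrt\kappa .$$

For large and nearly equal degrees, we recover the limit $1-1/\sqrt{\langle k\rangle}$ of [1]. For heterogeneous degrees, the two formulas differ at leading order. For example, let 90% of the nodes have degree 20 and the rest degree 200. Then $1-1/\sqrt{\langle k\rangle}\approx0.838$ and $\mu^*_{\rm KS}\approx0.906$, while $0.893<\mu^*_{\rm n2v}<0.897$.

The law also yields a critical exponent. Let $p_k$ be of order $k^{-\tau_1}$ with $\tau_1>2$, and let $\Delta\to\infty$ after $n\to\infty$. Then $\mu^*_{\rm n2v}\to1$ if and only if $\tau_1\le5/2$, whereas $\mu^*_{\rm KS}\to1$ if and only if $\tau_1\le3$.

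### 2.5 Comparison with the normalized Laplacian

**Theorem 3.** *In the same model, let $\mu>1-1/\sqrt{k_{\min}-1}$ and $C=o(n)$. Let $\Pi$ project onto the eigenvectors of $I-D^{-1/2}AD^{-1/2}$ for its $C$ smallest eigenvalues. Let $\varphi_i=w(k_i)\sigma_i$, where $w$ is any fixed function. Then $\|\Pi\varphi\|^2/n\to0$ in probability.*

The function $w$ allows for any degree normalization of the eigenvectors. By Theorems 1–3, every non-constant degree distribution has an interval of $\mu$ on which the node2vec matrix succeeds in polylogarithmic dimension while the Laplacian fails in every sublinear dimension.

## 3 Discussion

In the regime studied here, the logarithm decides what the embedding can detect. It equalizes the effective neighborhoods of the nodes, so that unusually sparse regions no longer dominate the spectrum. This suggests an explanation for the resilience observed in [1].

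The same equalization has a cost. A random walker visits an exponentially small fraction of the nodes at a given large distance, a phenomenon known as the dimension drop of harmonic measure [16]. It is known to slow down mixing on random graphs [17], and our proof shows that it also separates $\mu^*_{\rm n2v}$ from $\mu^*_{\rm KS}$.

Our results have three limitations. First, they concern the exact eigendecomposition of $R$ and linear read-outs. We do not analyze training by stochastic gradient descent or clustering by $K$-means. Second, we have not treated windows of length $n^{1/3}$ or less, where interactions between distinct paths (Lemma 6) are harder to control. Third, degrees must be bounded and at least three, which excludes the Poisson degrees of the planted partition model.

## 4 Methods

Implicit constants may depend on the fixed parameters, and $\tilde O$ also hides powers of $\log n$. "Whp" means with probability tending to one. A matrix is *low-rank* if its rank is $\tilde O(1)$, and $O(\cdot)$ for a matrix refers to the operator norm. A *path* is a non-backtracking sequence of directed edges, which may be empty and may revisit nodes. We write $f(x)=\log(1+x)$.

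### 4.1 Random walks on trees

Consider any tree with degrees in $[k_{\min},\Delta]$, and its symmetric Green function $g(u,v)=\sum_{t\ge0}P^t_{uv}/k_v$. The distance of the walker from a fixed node stochastically dominates the same distance on the $k_{\min}$-regular tree. Hence $P^t_{uv}\lesssim\lambda_0^t$ for some $\lambda_0<1$, and $F(u,v)\le1/(k_{\min}-1)\le1/2$ for neighbors $u\sim v$. Conditioning on the first step gives

$$F(u,v)=\Big(k_u-\sum_{w\sim u,\,w\ne v}F(w,u)\Big)^{-1},\qquad g(v,v)=\Big(k_v-\sum_{w\sim v}F(w,v)\Big)^{-1}.\tag{3}$$

Both quantities thus lie in $[1/\Delta,2/3]$. Moreover, $F$ is multiplicative along paths and $g(u,v)=F(u,v)g(v,v)$. So, whenever $w$ lies between $u$ and $v$,

$$g(u,v)\asymp F(u,v)\asymp g(u,w)\,g(w,v).\tag{4}$$

Root the tree at $o$, and let $\nu(u)$ be the probability that the walk from $o$ eventually stays in the subtree below $u$. Then $F(o,u)/2\le\nu(u)\le F(o,u)$, and $\nu$ is a unit flow. Thus $F(o,\cdot)$ sums to between 1 and 2 over any set that meets every ray exactly once.

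Define the *shell* $S_a$ as the set of first nodes on the rays from $o$ with $F(o,u)\le2^{-a}$. Every node belongs to at least one and at most $O(1)$ shells, and

$$|S_a|\asymp2^a,\qquad F(o,u)\asymp2^{-a}\ \text{ and }\ a/\log_2\Delta\le|u|\le a\quad(u\in S_a).\tag{5}$$

Likewise, a child of a node in $S_b$ has $\asymp2^{a-b}$ descendants in $S_a$ once $a-b$ exceeds a constant.

For a path $\gamma$ in the network, its *weight* $g_\gamma$ is the value of $g$ between the ends of a lift of $\gamma$ to the universal covering tree. For a directed edge $e$, we define $\zeta_e$ from $F$ in the same way. The paths of a given length from a given node have total weight $O(1)$. By Eq. (5), only $O(V)$ paths from that node have weight at least $1/V$.

### 4.2 Signal and noise on the limiting tree

**Lemma 1.** *We have $z_r\asymp\Lambda^r$, and there is $\beta<1$ such that $\mathbb E\sum_{u\in S_a}\theta^{|u|}\asymp2^{\beta a}$ on $\mathbb T$. Moreover, $\beta>1/2$ if and only if $\theta\Lambda>1$. For $M\ge2$,*

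$$\mathbb E\sum_{u,u'}\theta^{d(u,u')}f(Mg(o,u))f(Mg(o,u'))\lesssim\begin{cases}M^{2\beta}&(\beta>1/2),\\ M\log M&(\beta\le1/2).\end{cases}$$

*Proof.* For $w\ne o$ and $u$ in the subtree $\mathbb T_w$ below $w$, let $F_w(u)$ be the probability that the walk from $w$ visits $u$ before the parent of $w$. We have $F_w(u)\le F(w,u)\le F_w(u)+F(w,u)/4$, so

$$F(o,u)\asymp F(o,w)F_w(u).$$

The factor $F_w(u)$ depends only on $\mathbb T_w$. In contrast, $F(o,w)$ and the event $w\in S_a$ do not depend on $\mathbb T_w$.

Two shells that cross every ray within $O(1)$ steps of each other have comparable sums of $\theta^{|u|}$. Hence the shell sums of $\mathbb T$ have expectations comparable to those of $\mathbb T_w$ defined through $F_w$. Writing $m_a=\mathbb E\sum_{S_a}\theta^{|u|}$ and decomposing over $w\in S_a$ gives $m_{a+b}\asymp m_am_b$. Similarly $z_{r+r'}\asymp z_rz_{r'}$. Fekete's lemma, applied in both directions, gives $m_a\asymp2^{\beta a}$ and $z_r\asymp\Lambda^r$.

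By Eq. (5), $\beta<1$, and $\beta$ is continuous and strictly increasing in $\theta$. The series $\sum_r\theta^rz_r$ and $\sum_a2^{-a/2}m_a$ are comparable, so $\theta\Lambda<1$ if and only if $\beta<1/2$. Monotonicity and continuity then give the stated equivalence.

Let $\beta'=\max(\beta,1/4)$. Then

$$J(y):=\mathbb E\sum_{u\in\mathbb T_w}\theta^{d(w,u)}f(yF_w(u))\lesssim\sum_a2^{\beta a}f(y2^{-a})\lesssim\min(y,y^{\beta'}).$$

Group the pairs $u,u'$ by their last common ancestor $w$. Given $F(o,w)$ and $k_w$, the subtrees of the children of $w$ are independent. Since also $f\le J$, the pairs belonging to $w$ contribute $O(J(MF(o,w))^2)$ in conditional expectation. The total is $O\big(\sum_a2^aJ(M2^{-a})^2\big)$, which gives the claim. ∎

### 4.3 From the tree to the network

We adapt the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [14]; see [15] for an application to degree-regular block models.

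A *pattern* is a finite connected rooted graph with specified node types and half-edge numbers. A function of a rooted network has *degree* at most $h$ if it is a linear combination of indicators that patterns with at most $h$ edges occur as subgraphs at the root. The degree of a product is at most the sum of the degrees. Moving the root along $r$ prescribed half-edges adds at most $r$.

**Lemma 2.** *Let $\Phi,\Psi$ have degree at most $h\ge1$ and be bounded by 1 on networks of every size. For independent uniform nodes $i,j$,*

$$\mathbb E[\Phi(i)\Psi(j)]=\mathbb E[\Phi(\mathbb T)]\,\mathbb E[\Psi(\mathbb T)]+O(h^4/n).$$

*Proof.* Let each community have $c_1n$ internal and $c_2n$ external half-edges. Expand the left side into doubly rooted patterns with at most $2h$ edges. The probability of such a pattern is $n^{-2}$ times a product of falling factorials of the type counts, divided by one factor $c_1n-2l-1$ or $c_2n-l$ per edge. With $x=1/n$, the left side is therefore $\mathcal N(x)/\mathcal D(x)$, where

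$$\mathcal D(x)=\prod_{l<2h}\big(1-(2l+1)x/c_1\big)^2\big(1-lx/c_2\big)$$

and $\mathcal N$ is a polynomial of degree $O(h)$. At $x=0$ only pairs of disjoint trees survive, so $\mathcal N(0)$ is the product of the two tree expectations.

Let $x_0=c/h^2$ with $c$ a small constant. On $[0,x_0]$ we have $1/2\le\mathcal D\le1$ and $1-\mathcal D=O(h^2x)$. Every point of this interval is within $n_0x_0^2$ of an admissible value $1/n'\le x_0$, at which $|\mathcal N|\le1$. Markov's polynomial inequality gives $\sup|\mathcal N'|\lesssim(h^2/x_0)\sup|\mathcal N|$ on the interval. Hence $\sup|\mathcal N|\le1+O(h^2x_0)\sup|\mathcal N|$.

For small $c$, this gives $\sup|\mathcal N|\le2$ and $\sup|\mathcal N'|\lesssim h^4$. The claim follows for $1/n\le x_0$, and it is trivial otherwise. ∎

Call a function with parameter $n$ *tame* if it is within $n^{-\omega(1)}$ of a function of degree $\tilde O(1)$, uniformly over networks of every size, including infinite trees.

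The functions $\zeta_e^s$ and $g(v,v)^s$ are tame for $0\le\operatorname{Re}s\le1$ and $|s|\le2\log^2n$. To see this, first truncate the walks after $\lceil\log^2n\rceil$ steps. This gives functions of degree $O(\log^2n)$ with values in $[1/\Delta,1]$. Then replace $z^s$ by its Taylor polynomial at $z=1$ of order $O(\log^2n)$. Cauchy's estimate on the circle $|z-1|=1-1/(2\Delta)$, where $|z^s|\le2e^{\pi|s|/2}$, bounds the error.

Products of $O(\log n)$ bounded tame functions are tame. So are linear combinations of $n^{O(1)}$ such products with coefficients of size $n^{O(1)}$.

We also need two standard properties of the network.

**Lemma 3.** *Whp, every ball of radius $\ell_0=\lfloor\frac15\log_\Delta n\rfloor$ contains at most one cycle. Also, whp all eigenvalues of $P$ except a simple eigenvalue 1 have modulus at most a constant $\lambda<1$.*

*Proof.* A ball has $O(n^{1/5})$ edges, so its exploration closes two cycles with probability $O(n^{-6/5})$. A union bound gives the first claim.

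The expected number of sets of $s$ nodes spanning at least $5s/4$ edges is at most $(O(s/n))^{s/4}$. So, for a small constant $\delta$, whp every set of $s\le\delta n$ nodes has at least $s/2$ outgoing edges.

For a general set $S$, divide the half-edges into four classes by community and sign. Let class $c$ have $N_c$ half-edges, of which a fraction $x_c$ belongs to $S$. Put $\mathcal I=\sum_cN_c\mathcal H(x_c)$, with $\mathcal H$ the binary entropy. By concavity and $k_{\min}\ge3$, at most $e^{\mathcal I/3}$ sets have given numbers of nodes of each type.

Call $S$ exceptional if it cuts at most $\epsilon n$ edges, or all but at most $\epsilon n$ edges. By Stirling's formula this has probability at most $e^{-\mathcal I/2+\epsilon'n}$, where $\epsilon'\to0$ as $\epsilon\to0$. So whp every exceptional set has $\mathcal I\le7\epsilon'n$, and each $x_c$ is close to 0 or 1. A positive fraction of each community carries half-edges of both signs. Hence $S$ is close to the empty set, a community, or the whole network.

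A community has linearly many internal and outgoing edges. Thus, for small $\epsilon$, the network is an expander and every bipartition leaves at least $\epsilon n$ edges uncut. Cheeger's inequality gives the gap at 1. If an eigenvector $v$ had eigenvalue close to $-1$, then $|v|$ would be close to constant by that gap. The signs of $v$ would then cut almost all edges, which is impossible. ∎

### 4.4 node2vec as a sum over paths

Fix $\rho\in(1/2,1)$, with $\rho<\beta$ if $\beta>1/2$. Let $L=\lceil c_0\log n\rceil$ for a sufficiently large constant $c_0$, and let $M=2m/(T-L)\asymp n^{1-\alpha}$. Define

$$R'_{ij}=f\Big(M\sum_{t=0}^L P^t_{ij}/k_j\Big).$$

By Lemma 3, $|P^t_{ij}/k_j-1/(2m)|\le\lambda^t$. We use this for $t>L$ in Eq. (1). The added term $t=0$ changes only the diagonal, by $O(\log n)$. Hence whp

$$R=R'+\log(1-L/T)\,\mathbf 1\mathbf 1^\top+O(\log n).\tag{6}$$

Erasing the backtracking steps of a walk leaves a path. The argument of $f$ in $R'_{ij}$ is therefore $\sum_{\gamma:i\to j}x_\gamma$, where $x_\gamma$ collects the walks that reduce to $\gamma$. For $|\gamma|\le L$ we have $0\le Mg_\gamma-x_\gamma\le n^{-10}$, and for longer paths $x_\gamma=0$.

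Summing over paths $\gamma:i\to j$ of length at most $L$, define

$$X_{ij}=\sum_\gamma f(x_\gamma),\qquad X^\circ_{ij}=\sum_\gamma f(Mg_\gamma),\qquad (G_s)_{ij}=\sum_\gamma g_\gamma^s .$$

Also put $Y=X-R'$ and $W=\sum_{t=0}^LP^tD^{-1}-G_1$.

The function $x-f(x)$ has derivative between 0 and $x$. Comparing its values at $x_\gamma$ and $Mg_\gamma$ shows that, on every network,

$$X=X^\circ+MW+\big(\text{a matrix with absolute row and column sums}\le n^{-5}\big).\tag{7}$$

Next, we expand the logarithm in complex powers. For $0<\operatorname{Re}s<1$ we have $\int_0^\infty f(x)x^{-s-1}dx=\pi/(s\sin\pi s)$. With $H=\log^2n$ and $s_l=\rho+2\pi\mathrm il/H$, Poisson summation gives

$$\sum_{l\in\mathbb Z}e^{-\rho lH}f(xe^{lH})=\sum_{l\in\mathbb Z}w_l\,x^{s_l},\qquad w_l=\frac{\pi}{Hs_l\sin\pi s_l}.$$

For $0<x\le n$, the terms with $l\ne0$ on the left are negligible. So are the terms with $|\operatorname{Im}s_l|>H$ on the right. Thus

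$$f(x)=\sum_{|\operatorname{Im}s_l|\le H}w_lx^{s_l}+n^{-\omega(1)},\qquad\sum_l|w_l|=O(1),\tag{8}$$

and the sum has $\tilde O(1)$ terms.

Each $g_\gamma^s$ is a product of at most $L+1$ bounded tame functions. By Eqs. (7) and (8), $(X\sigma)_i$ is within $n^{-5}$ of a tame function. It is also bounded by $M(L+1)$ on every network. Lemma 2 therefore applies to $\sigma_i(X\sigma)_i$ and to $(X\sigma)_i^2$.

On $\mathbb T$, Lemma 1 bounds the second moment of $(X\sigma)_o$. If $\beta>1/2$, the shell with $2^a\asymp M$ gives $\mathbb E[\sigma_o(X\sigma)_o]\gtrsim M^\beta$, because all terms have nonnegative expectation. Lemma 2 transfers these estimates with error $\tilde O(M^2/n)=o(M)$, and bounds the variance of $\sigma^\top X\sigma/n$ by the same amount. We obtain

$$\begin{aligned}\beta>1/2:&\quad \mathbb E\|X\sigma\|^2\lesssim nM^{2\beta}\quad\text{and}\quad \sigma^\top X\sigma\gtrsim nM^\beta\ \text{ whp},\\ \beta\le1/2:&\quad \mathbb E\|X\sigma\|^2\lesssim nM\log M.\end{aligned}\tag{9}$$

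### 4.5 The path sum has few large singular values

**Lemma 4.** *Whp, $X$ is a low-rank matrix plus $O(M^\rho)$.*

*Proof.* Let $s$ be 1 or one of the exponents in Eq. (8). Define the weighted non-backtracking matrix by $(B_s)_{ee'}=\zeta_{e'}^s$ if $ee'$ is a path, and 0 otherwise.

*Step 1: a bound on every tree.* We use a version of Haagerup's inequality [19]. Let $w$ be the branching point of three nodes $o,u,v$. Then Eq. (4) gives $g(u,v)g(o,v)\asymp g(o,u)g(w,v)^2$. For fixed $u$ and $d(u,v)=\ell$, there are at most $\ell+1$ choices of $w$, and each confines $v$ to a sphere around $w$. Therefore

$$\sum_{v:\,d(u,v)=\ell}\sqrt{g(u,v)}\sqrt{g(o,v)}\lesssim\ell\sqrt{g(o,u)}.$$

By Schur's test, the kernel $\sqrt{g(u,v)}\,\mathbf 1\{d(u,v)=\ell\}$ has norm $O(\ell)$. The nonzero entries of $B_s^\ell$ have modulus $F(u,v)^{\operatorname{Re}s}\le2^{-\ell(\rho-1/2)}\sqrt{F(u,v)}$, where $u,v$ are the heads of the two edges. Hence $\|B_s^\ell\|\lesssim\ell\,2^{-\ell(\rho-1/2)}$. Fix $\ell$, depending only on $\rho$ and $\Delta$, so that this norm is at most $1/4$.

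*Step 2: counting outliers.* On every network, $\Gamma=(B_s^\ell)^*B_s^\ell$ has spectrum in $[0,\Delta^{2\ell}]$. Consider the polynomial

$$\chi(y)=\mathbb P\big[\mathrm{Bin}(N,y\Delta^{-2\ell})\ge N\Delta^{-2\ell}/8\big].$$

It takes values in $[0,1]$ on that interval. By Hoeffding's inequality, a suitable $N=O(\log n)$ gives $\chi\le1/n$ for $y\le1/16$ and $\chi\ge1/2$ for $y\ge1/4$.

The sum of $\chi(\Gamma)_{ee}$ over the edges $e$ leaving a node is tame and bounded by $\Delta$. On trees it is at most $\Delta/n$, by Step 1. Lemma 2 gives $\mathbb E\operatorname{tr}\chi(\Gamma)=\tilde O(1)$. So whp, simultaneously for all our values of $s$, the matrix $B_s^\ell$ has only $\tilde O(1)$ singular values above $1/2$. Taking powers,

$$B_s^r=\text{low-rank}+O(2^{-r/\ell})\qquad(r\le L).\tag{10}$$

*Step 3: summation.* Apart from a bounded diagonal matrix, $G_s$ equals $\sum_{r<L}B_s^r$ multiplied on both sides by matrices of bounded norm. Thus $G_s$ is low-rank plus $O(1)$. By Eq. (8), $X^\circ$ is low-rank plus $O(M^\rho)$.

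It remains to treat $W$. On the covering tree, $(D-A)g=I$. Truncating $g$ at distance $L$ changes this identity only at distances $L$ and $L+1$. There the error is $g_\gamma$ times a bounded function of the first edge of $\gamma$. Hence $(D-A)G_1=I+UB_1^{L-1}U'$, with $U,U'$ of bounded norm, and

$$(D-A)W=-DP^{L+1}D^{-1}-UB_1^{L-1}U'.$$

By Lemma 3 and Eq. (10), the right side is low-rank plus $O(n^{-2})$ when $c_0$ is large. Since $D-A$ has a one-dimensional kernel and a bounded pseudoinverse, the same holds for $W$. Equation (7) completes the proof. ∎

### 4.6 Interactions between distinct paths

A *lasso* is a nonempty path whose last node also occurs earlier in it. Let $N_i(V)$ count the lassos from $i$ of length at most $2L$ and weight at least $1/V$.

**Lemma 5.** *Whp, for all $i$ and $V\ge1$, we have $N_i(V)=\tilde O(1+V/n)$ and $\sum_iN_i(V)=\tilde O(V)$.*

*Proof.* It suffices to treat $O(\log n)$ dyadic values of $V$. Choose $t_1=O(\log n)$ so that walks of at most $t_1$ steps account for half of $g_\gamma$ whenever $|\gamma|\le2L$. A walk from $i$ of uniformly random length in $\{0,\dots,t_1\}$ then reduces to any given counted lasso with probability $\gtrsim1/(V\log n)$.

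Run $r\le\lceil\log n\rceil$ independent such walks, revealing the matching as they proceed. There are $O(\log^2n)$ steps, and each closes a new cycle with probability $O(\log^2n/n)$. The union of the walks thus has cycle rank at least $r$ with probability $(O(\log^4n/n))^r$. Consequently, the expected number of $r$-tuples of counted lassos whose union has cycle rank at least $r$ is at most

$$\big(O(V\log^5n/n)\big)^r.\tag{11}$$

Taking $r=1$ and applying Markov's inequality gives the bound on the sum.

Now take $r=\lceil\log n\rceil$ and work on the event of Lemma 3. A subgraph with $O(\log^2n)$ edges contains at most $N_*=\tilde O(1)$ paths of length at most $2L$. Indeed, cut such a path into $O(1)$ pieces of length at most $\ell_0$. Each piece is determined by its endpoints and a winding number.

Adding a lasso from $i$ to a connected subgraph that contains $i$, but not the lasso, increases the cycle rank. Otherwise the lasso would enter a newly attached tree and could never revisit a node. So if $N_i(V)\ge2N_*$, a greedy choice produces at least $(N_i(V)/2)^r$ of the tuples counted in Eq. (11). By Markov's inequality, on this event $N_i(V)$ exceeds $2N_*+O(V\log^5n/n)$ with probability at most $n^{-2}$. A union bound finishes the proof. ∎

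**Lemma 6.** *Whp, $\|Y\|=\tilde O(\sqrt M+M^2/n)$ and $\|Y\mathbf 1\|=\tilde O(M+M^2/\sqrt n)$. The entries of $Y$ are nonnegative.*

*Proof.* Let $\psi(x,y)=f(x)+f(y)-f(x+y)$. This function is nonnegative, and it is concave and vanishes at zero in each variable. Hence it is subadditive in each variable. Adding one path at a time gives

$$0\le Y_{ij}\le\sum_{\gamma\ne\gamma':\,i\to j}\psi(x_\gamma,x_{\gamma'}).$$

Also $\psi\le\min(f(x),f(y),xy)\le\min(\sqrt x,\sqrt{xy},xy)$.

Write $\gamma=\gamma_0\delta\gamma_1$ and $\gamma'=\gamma_0\delta'\gamma_1$. Here $\gamma_0$ is the longest common prefix, and $\gamma_1$ is the longest common suffix of what remains. Sort the pairs into $\tilde O(1)$ classes according to the dyadic sizes $a,w,w',b$ of the inverse weights of $\gamma_0,\delta,\delta',\gamma_1$. By Eq. (4), within a class

$$x_\gamma\lesssim x:=\frac{M}{abw},\qquad x_{\gamma'}\lesssim y:=\frac{M}{abw'}.$$

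Let $Z_{ij}$ count the pairs from $i$ to $j$ in one class. Each pair gives a lasso from $i$ of weight $\gtrsim1/(aww')$. It is $\gamma_0\delta(\delta')^{-1}$ if both middle parts are nonempty, and otherwise $\gamma_0$ followed by the nonempty one. The lasso determines $\gamma_0,\delta,\delta'$ up to $O(L^2)$ choices, and there are $O(b)$ choices of $\gamma_1$.

By Lemma 5, the row sums of $Z$ are $\tilde O(b(1+aww'/n))$, and the sum of all its entries is $\tilde O(abww')$. Reversing the paths shows that the column sums are $\tilde O(a(1+bww'/n))$. Schur's test gives

$$\|Z\|=\tilde O\big(\sqrt{ab}+ab\sqrt{ww'/n}+abww'/n\big).$$

We multiply the three terms by $\sqrt x$, $\sqrt{xy}$ and $xy$, respectively. The products are at most $\sqrt M$, $M/\sqrt n$ and $M^2/n$, which proves the first bound.

Similarly, $\|Z\mathbf 1\|^2=\tilde O\big(ab^2ww'+(abww')^2/n\big)$. Multiplying the two terms by $xy$ and $x^2y^2$ gives at most $M^2$ and $M^4/n$. ∎

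### 4.7 A lower bound on the noise

**Lemma 7.** *Whp, $R'$ has at least $n^{1/5}+1$ eigenvalues that are $\gtrsim\sqrt M\log M$.*

*Proof.* Let $h=\lfloor\log_2M\rfloor$ and $V=M^{2/3}\lesssim n^{4/9}$. For a node $o$, form the vector $\sum_{a\le2h/3}2^{-a/2}\mathbf 1_{S_a}$ on the covering tree rooted at $o$. Push it forward to a vector $v_o$ on the network.

Call $o$ *good* if the covering map is injective on the support of this vector. As in Lemma 6, a failure produces a lasso from $o$ of weight $\gtrsim V^{-2}$. By Lemma 5, all but $\tilde O(n^{8/9})$ nodes are good. For good $o$, Eq. (5) gives $\|v_o\|^2\lesssim\log M$.

Choose integers $0\le b\le h/20$ and $a\in[0.5h,0.6h]$, and put $a'=h+2b-a$. For each $w\in S_b$, take $u\in S_a$ and $u'\in S_{a'}$ below two distinct children of $w$. There are $\asymp2^{b}2^{a-b}2^{a'-b}$ such pairs. Each has $g(u,u')\asymp1/M$, so the corresponding entry of $R'$ is $\gtrsim1$.

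These pairs contribute $\gtrsim2^{(a+a')/2-b}\asymp\sqrt M$ to $v_o^\top R'v_o$. There are $\asymp\log^2M$ choices of $(a,b)$, each pair is counted $O(1)$ times, and all entries are nonnegative. Hence, for good $o$,

$$v_o^\top R'v_o\gtrsim\sqrt M\log^2M .$$

By Eq. (5) and the symmetry of $g$, every entry of $n^{-1}\sum_ov_o$ is $O(\sqrt V/n)$. The row sums of $R'$ are at most $M(L+1)$. So, for independent uniform nodes $o,o'$ of the given network,

$$\mathbb E\,v_o^\top R'v_{o'}=\tilde O(VM/n)=\tilde O(\sqrt M\,n^{-2/9}),\qquad \mathbb E\,v_o^\top v_{o'}=O(n^{-5/9}).$$

Sample $\lceil2n^{1/5}\rceil$ nodes. Discard a node if it is not good, or if its cross terms with the other samples sum to more than $\sqrt M$ in the first form or more than 1 in the second. Since $1/5<2/9$, the expected fraction discarded tends to zero. Some sample therefore leaves at least $n^{1/5}+1$ vectors.

By diagonal dominance, these vectors are linearly independent, and $v^\top R'v\gtrsim\sqrt M\log M\,\|v\|^2$ on their span. The min–max principle gives the claim. ∎

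### 4.8 Proof of Theorem 1

Since $\alpha>1/3$, $M$ is polynomially smaller than $n^{2/3}$. Combining Eq. (6), Lemmas 4 and 6, and $\mathbf 1^\top\sigma=0$, we find that whp

$$R=\text{low-rank}+O(M^\rho),\qquad\|R\sigma-X\sigma\|=o(\sqrt{nM}).$$

Choose $b$ so that $(\log n)^b$ exceeds the rank in this decomposition.

(a) If $\mu<\mu^*_{\rm n2v}$, then $\beta>\rho>1/2$ by Lemma 1. For $C\ge(\log n)^b$ we have $\|(I-\Pi_C)R\|=O(M^\rho)$. By Eq. (9), whp

$$nM^\beta\lesssim\sigma^\top R\sigma\le\|\Pi_C\sigma\|\,\|R\sigma\|+O(nM^\rho).$$

Markov's inequality gives $\|R\sigma\|^2\lesssim nM^{2\beta}/\eta$ with probability at least $1-\eta/2-o(1)$. On these events $Q_C\gtrsim\eta$.

If $\alpha\ge1/2$, Lemma 2 bounds the variance of $\|X\sigma\|^2/n$ by $\tilde O(M^4/n)=o(M^{4\beta})$. Then $\|R\sigma\|^2\lesssim nM^{2\beta}$ whp, and so $Q_C\gtrsim1$ whp.

(b) If $\mu\ge\mu^*_{\rm n2v}$, then $\beta\le1/2$. By Lemma 7 and Eq. (6), whp the $C\le n^{1/5}$ largest singular values of $R$ are all $\gtrsim\sqrt M\log M$. Hence

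$$Q_C\lesssim\frac{\|R\sigma\|^2}{nM\log^2M}.$$

By Eq. (9), the right side is $O(1/\log n)$ in probability. ∎

### 4.9 Proof of Theorem 2

Write $k_0=k_{\min}$. For neighbors, Eq. (3) gives

$$\frac1{k_u}\le F(u,v)\le\frac1{k_u-(k_u-1)/(k_0-1)}\le\frac{k_0-1}{k_0-2}\cdot\frac1{k_u}.\tag{12}$$

Multiply along paths and use the independence of the degrees. Each generation then contributes the factor $\sum_k(kp_k/\langle k\rangle)(k-1)/\sqrt k$, which proves the two-sided bound. The estimate of $\varepsilon$ follows from $1-1/k_0\le(k-1)/k\le1$. On a $k$-regular tree, $F(o,u)=(k-1)^{-|u|}$, so $\Lambda=\sqrt{k-1}$.

Assume now that the degrees are not all equal. We use the theorem of Lyons, Pemantle and Peres [16] for a leafless Galton–Watson tree with non-constant offspring number of finite mean $\kappa$. It states that almost surely, along $\nu$-almost every ray $(u_r)$, the quantity $-r^{-1}\log\nu(u_r)$ converges to a constant $\delta<\log\kappa$. This applies to $\mathbb T$ through the subtrees of the children of the root.

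Fix $\delta'\in(\delta,\log\kappa)$. The nodes at depth $r$ with $\nu(u)\ge e^{-r\delta'}$ contribute at most $e^{r\delta'/2}$ to $\sum\sqrt{\nu(u)}$. The remaining nodes have expected total mass $o(1)$ and expected number $O(\kappa^r)$. By the Cauchy–Schwarz inequality, they contribute $o(\kappa^{r/2})$ in expectation. Thus $\Lambda^r\asymp z_r=o(\kappa^{r/2})$, and so $\Lambda<\sqrt\kappa$.

For the lower bound, Eq. (12) gives $F(u,v)\le1/(k_0-\frac12)$ whenever $k_u>k_0$. Put $\xi=(k_0-1)/(k_0-\frac12)<1$. A node $u$ at depth $r$ with at least $j$ ancestors of degree above $k_0$ has $F(o,u)\le\xi^j(k_0-1)^{-r}$.

For fixed $j$, the other nodes at depth $r$ carry expected total $F$-mass $O\big(r^j(k_0p_{k_0}/\langle k\rangle)^r\big)=o(1)$. Since $\sum_{|u|=r}F(o,u)\ge1$, we obtain $\liminf_r z_r(k_0-1)^{-r/2}\ge\xi^{-j/2}$ for every $j$. Together with $z_r\asymp\Lambda^r$, this gives $\Lambda>\sqrt{k_0-1}$. ∎

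### 4.10 Proof of Theorem 3

Let $\bar A=D^{-1/2}AD^{-1/2}$. On the $k_0$-regular tree, the transition operator has norm $\lambda_*=2\sqrt{k_0-1}/k_0$, and its spectral measure at a node has no atoms [20].

For each fixed radius, Lemma 2 shows that whp the network contains linearly many well-separated balls identical to a ball of that tree. Test vectors supported in these balls show that the $C=o(n)$ largest eigenvalues of $\bar A$ are at least $\lambda_*-o(1)$. For fixed $t$, Lemma 2 then gives whp

$$\frac{\|\Pi\varphi\|^2}{n}\le\frac{\varphi^\top\bar A^{2t}\varphi}{n(\lambda_*-o(1))^{2t}}\lesssim\lambda_*^{-2t}\,\mathbb E\,\theta^{|U_{2t}|}+o(1).$$

Here $(U_t)$ is the random walk on $\mathbb T$, and the implicit constant does not depend on $t$.

By stochastic domination, the expectation is at most its value on the $k_0$-regular tree. There $u\mapsto\theta^{|u|}$ is square-summable, because $\theta^2(k_0-1)<1$. The expectation is therefore $O(\|P^{2t}\mathbf 1_{\{o\}}\|)$, which is $o(\lambda_*^{2t})$ by the absence of atoms. Letting $n\to\infty$ and then $t\to\infty$ proves the theorem. ∎
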